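# Regularity of Tensor Product Approximations in $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract** The factors of a best low-rank approximation in $L^2$ are as smooth as the target function. We study what remains of this in $L^p$, $1<p<\infty$, $p\ne2$. Let $\theta=\min\{p/2,2/p\}$, and let the target be real-valued, infinitely differentiable and compactly supported. Then the factors in a minimal representation of a locally best canonical or Tucker approximation are Hölder continuous of order $\theta$ and belong to $W^{1,q}$ for all $q<1/(1-\theta)$. For tensors of order at least three (at least two if $p<2$), neither exponent can be increased, even in rank one. In particular, the factors lie in $H^1$ if $p<4$, but need not if $p>4$ and the order is at least three.

**Keywords** Low-rank approximation · Metric projection · $L^p$ spaces · Sobolev regularity

**Mathematics Subject Classification** 15A69 · 41A50 · 46E35 · 49N60

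## 1 Introduction

Let $\mathbb R^{\mathbf d}=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_N}$ with $N\ge2$, and let $1<p<\infty$. All functions in this article are real-valued, and $\|\cdot\|$ denotes the $L^p$ norm. The *rank* of a function $g$ is the least number of terms in a representation

$$g=\sum_{k=1}^r u_k^1\otimes\dots\otimes u_k^N,\qquad u_k^n\in L^p(\mathbb R^{d_n}).\tag{1.1}$$

If the rank is finite, there are smallest subspaces $U_n$ with $g\in U_1\otimes\dots\otimes U_N$. They are called the *minimal supporting subspaces*, and we put $\operatorname{rank}_ng=\dim U_n$. For a target $f$, the canonical and the optimal subspace (Tucker) approximation problems read

$$\|f-g\|=\min,\qquad \operatorname{rank}g\le r,\tag{1.2}$$

$$\|f-g\|=\min,\qquad \operatorname{rank}_ng\le r_n,\quad n=1,\dots,N.\tag{1.3}$$

Problem (1.3), which includes rank-one approximation, always has a solution [5]. Problem (1.2) may not, so we consider local minima.

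For $p=2$, Uschmajew [15] proved that the factors of a local minimum inherit the smoothness of $f$. In particular, $f\in C_0^\infty$ has factors in $C_0^\infty$. The reason is that each factor is the image of a fixed function under the linear integral operator with kernel $f$. Later work on the Sobolev regularity of factors, such as [1, 8], also takes place in Hilbert spaces. Other exponents are natural when outliers should count less, or peak errors more, but then the linear formula is lost. This leads to our question: *how smooth are the factors of a best $L^p$ approximation to a smooth function?* Do they at least lie in $H^1$, as is required when the approximation is to be inserted into an energy functional?

The answer is governed by the numbers

$$\theta=\min\Big\{\frac p2,\frac2p\Big\},\qquad q_*=\frac1{1-\theta}=\begin{cases}2/(2-p),&p<2,\\ p/(p-2),&p>2.\end{cases}$$

Theorem 5.1 states that for $p\ne2$ and $f\in C_0^\infty$ the factors in a minimal representation belong to $C^{0,\theta}$ and to $W^{1,q}$ for all $q<q_*$, whatever the rank and the dimensions. Theorem 6.1 shows that neither $\theta$ nor $q_*$ can be increased if $N\ge3$, or if $N=2$ and $p<2$. Thus $p=2$ is the only exponent in $(1,\infty)$ for which smooth targets always have Lipschitz factors, and the threshold for $H^1$ is $p=4$. We do not decide the endpoint $q=q_*$, nor the sharpness for $N=2$, $p>2$.

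That nearest points in $L^p$ can be less smooth than the target was shown by Shapiro [14] for translation invariant subspaces; see [10] for approximation by analytic functions. The continuity of metric projections was studied by Holmes and Kripke [9] and by Björnestål [2]. The Hölder estimate in Theorem 5.1 is a consequence of this classical theory. Our contributions are the Sobolev estimate and the sharpness. In $\mathbb R^n$ with the $p$-norm, metric projections onto subspaces are Lipschitz continuous [6], so the loss of regularity is an infinite-dimensional effect.

The closest result on weak differentiability that we know concerns roots of polynomials. For even $p$ and rank one, the first-order condition is an equation of degree $p-1$ with smooth coefficients. The theorem of Parusiński and Rainer [13], which builds on work of Ghisi and Gobbino [7], then gives $W^{1,q}$ for $q<(p-1)/(p-2)$. That range is optimal for general equations of this degree. We obtain the larger range $q<p/(p-2)$, for every real $p>2$ and every rank.

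## 2 The Main Idea

From now on $p\ne2$. We write $\langle a,b\rangle=\int ab$, $p'=p/(p-1)$ and $\psi(t)=|t|^{p-2}t$. The letters $c,C$ denote positive constants, and $\approx$ means equality up to such constants.

The difference quotient of $\psi$ at $s,t$ is $\approx(|s|+|t|)^{p-2}$. Hence, on bounded subsets of $L^p$,

$$\langle\psi(a)-\psi(b),a-b\rangle\approx\int(|a|+|b|)^{p-2}|a-b|^2\ge c\|a-b\|^{\max\{p,2\}},\tag{2.1}$$

where Hölder's inequality is used if $p<2$. Integration along a segment gives

$$\|a+b\|^p\ge\|a\|^p+p\langle\psi(a),b\rangle+c\|b\|^{\max\{p,2\}}.\tag{2.2}$$

Let $v_1,\dots,v_r\in L^p$ be linearly independent, let $V$ be their span, and let $Pa$ be the point of $V$ nearest to $a$. It is characterized by $\langle\psi(a-Pa),v\rangle=0$ for all $v\in V$. The following estimate is classical (see [2]). We include the short proof.

**Lemma 2.1** *On bounded subsets of $L^p$ we have $\|Pa_1-Pa_2\|\le C\|a_1-a_2\|^\theta$.*

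*Proof* Put $z_i=a_i-Pa_i$. Then

$$I:=\langle\psi(z_1)-\psi(z_2),z_1-z_2\rangle=\langle\psi(z_1)-\psi(z_2),a_1-a_2\rangle.$$

If $p>2$, the inequalities of Schwarz and Hölder give $I\le CI^{1/2}\|a_1-a_2\|$. If $p<2$, then $|\psi(s)-\psi(t)|^{p'}\le C(\psi(s)-\psi(t))(s-t)$, so $I\le CI^{1/p'}\|a_1-a_2\|$. In both cases $I\le C\|a_1-a_2\|^{\min\{p,2\}}$. Now apply (2.1). □

As in [15], we fix all factors except those of one variable.

**Lemma 2.2** *Let $f\in C_0^\infty(\mathbb R^{d_1+d_2})$ and $V\subset L^p(\mathbb R^{d_2})$. If $u_1,\dots,u_r\in L^p(\mathbb R^{d_1})$ locally minimize $\|f-\sum_ku_k\otimes v_k\|$, then*

$$\sum_{k=1}^ru_k(x)v_k=Pf(x,\cdot)\tag{2.3}$$

*almost everywhere. In particular, the $u_k$ have compact support and belong to $C^{0,\theta}$.*

*Proof* By convexity the minimum is global. By Lemma 2.1, the functions defined by (2.3) have the stated properties, so they are admissible. For each $x$ they are the only minimizers of the inner integral. □

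It remains to understand the image of a smooth curve under $P$. A Hölder bound does not imply weak differentiability, since the curve might oscillate on all scales. For $p<2$ we exclude this by showing that the second derivative of $\operatorname{dist}(f(x,\cdot),V)^p$ is almost superharmonic for a fractional Laplacian. For $p>2$ we approximate the curve by pieces of a small number of explicit curves whose oscillations can be counted.

## 3 Sobolev Regularity for $p<2$

**Proposition 3.1** *Let $1<p<2$, let $Y$ be a cube, and let $v_1,\dots,v_r\in L^\infty(Y)$ be linearly independent. Let $f$ be smooth and supported in $[0,1]\times Y$. Then $u=(u_k)$, defined by (2.3), belongs to $W^{1,q}(\mathbb R)$ for $1\le q<q_*$. Its norm is bounded in terms of $p,q,Y$, the $v_k$, and $\max_{j\le3}\sup|\partial_x^jf|$.*

We use the Riesz kernels $k_\beta(t)=c_\beta|t|^{\beta-1}$, $0<\beta<1$. They are positive, have Fourier transform $|\xi|^{-\beta}$, and invert $(-\Delta)^{\beta/2}$, see [11]. For a smooth function $F$ with bounded second derivative put

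$$\mathcal LF(x)=\int_0^\infty\frac{F(x+h)+F(x-h)-2F(x)-h^2F''(x)}{h^{3+\beta}}\,dh.$$

Two integrations by parts show that $\mathcal LF=-c(-\Delta)^{\beta/2}F''$. The proof below is a version of the principle that an infimum of supersolutions is a supersolution.

*Proof* *Step 1: Regularization.* Fix $0<\beta<p-1$. Let $\eta_\varepsilon\ge0$ be an even mollifier supported in $[-\varepsilon,\varepsilon]$, $\varepsilon\le1$, and let $\varphi=\frac1p|\cdot|^p*\eta_\varepsilon$. Uniformly in $\varepsilon$,

$$\varphi''(t)\ge c(1+|t|)^{p-2},\qquad|\varphi'(s)-\varphi'(t)|\le C|s-t|^{p-1}.$$

Moreover $\varphi''=c\,k_{p-1}*\eta_\varepsilon$, so

$$\mathcal L\varphi=-c\,k_{p-1-\beta}*\eta_\varepsilon\le0.\tag{3.1}$$

Write $v=(v_k)$, and let $u_\varepsilon(x)$ minimize $\int_Y\varphi(f(x,y)-u\cdot v(y))\,dy$ over $u\in\mathbb R^r$. By the implicit function theorem $u_\varepsilon$ is smooth. It vanishes outside $[0,1]$, is bounded uniformly in $\varepsilon$, and converges pointwise to $u$ as $\varepsilon\to0$. It therefore suffices to bound $u_\varepsilon'$ in $L^q$, $2\le q<q_*$, uniformly in $\varepsilon$.

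Put $z=f-u_\varepsilon\cdot v$ and $\Phi(x)=\int_Y(\varphi(z)-\varphi(0))\,dy$. Primes on $f$ and $z$ refer to $x$. Since $\int\varphi'(z)v\,dy=0$,

$$\Phi''=\int_Y\big(\varphi''(z)z'^2+\varphi'(z)f''\big)\,dy.$$

As $z$ is bounded and the $v_k$ are independent, this implies

$$|u_\varepsilon'|^2\le C(\Phi''+C).\tag{3.2}$$

The smooth function $\Phi$ is supported in $[0,1]$, so integration gives $\int|u_\varepsilon'|^2\le C$.

*Step 2: A one-sided bound.* Fix $x$, and put $a=z(x,\cdot)$, $b=z'(x,\cdot)$ and $R_h=f(x+h,\cdot)-f(x,\cdot)-hf'(x,\cdot)$. Define

$$A(h)=\int_Y\varphi(a+bh),\qquad E(h)=\int_Y\varphi(a+bh+R_h)-A(h),\qquad m=\int_Y\varphi'(a)f''(x,\cdot).$$

Using $u_\varepsilon(x)+hu_\varepsilon'(x)$ as a competitor at $x+h$, we find

$$\Phi(x+h)-\Phi(x)\le A(h)-A(0)+E(h),\qquad\text{while}\qquad\Phi''(x)=A''(0)+m.$$

Consequently

$$\mathcal L\Phi(x)\le\mathcal LA(0)+\int_{\mathbb R}\big|E(h)-\tfrac12mh^2\big|\,|h|^{-3-\beta}\,dh.$$

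By (3.1), $\mathcal LA(0)=\int_Y|b|^{2+\beta}\mathcal L\varphi(a)\le0$. Since $|R_h|\le C\min\{h^2,|h|\}$ and $|b|\le C(1+|u_\varepsilon'(x)|)$,

$$\begin{aligned}\big|E(h)-\tfrac12mh^2\big|&\le C\int_Y\Big((|bh|+|R_h|)^{p-1}|R_h|+\big|R_h-\tfrac12h^2f''\big|\Big)\\&\le C(1+|u_\varepsilon'(x)|)\min\{|h|^{p+1},h^2\}.\end{aligned}$$

Because $0<\beta<p-1$, we conclude that $\mathcal L\Phi\le C(1+|u_\varepsilon'|)$.

*Step 3: Integrability.* For $|x|\ge2$ we have $|\mathcal L\Phi(x)|\le C|x|^{-3-\beta}$. Together with Steps 1 and 2, this bounds the positive part of $\mathcal L\Phi$ in $L^1(\mathbb R)$. The integral of $\mathcal L\Phi$ is zero, so $\mathcal L\Phi$ itself is bounded in $L^1$. Hence $\Phi''=-c\,k_\beta*\mathcal L\Phi$ is bounded in $L^s(0,1)$ for $1\le s<1/(1-\beta)$. By (3.2), $u_\varepsilon'$ is bounded in $L^{2s}$. Finally, $2/(1-\beta)\to q_*$ as $\beta\to p-1$. □

## 4 Sobolev Regularity for $p>2$

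**Proposition 4.1** *Let $p>2$, let $V\subset L^p$ have dimension $r$, and let $f:\mathbb R\to L^p$ be infinitely differentiable and zero outside $[0,1]$. For $\xi\in L^{p'}$ of norm one, the function*

$$w(x)=\langle\xi,f(x)-Pf(x)\rangle$$

*belongs to $W^{1,q}(\mathbb R)$ for $1\le q<q_*$. Its norm is bounded in terms of $p,q,r$ and bounds for finitely many derivatives of $f$.*

In this section constants may depend on these data, on a small exponent $\eta>0$, on the dimension $D$ below, and on constants in the hypotheses. They never depend on the subspaces or on the parameters $\sigma,\rho,\delta,\varepsilon,h$.

### 4.1 Tame Functions

Fix $\gamma$ with $\frac1{p-2}<\gamma<\frac2{p-2}$.

**Definition 4.2** A function $\phi$ on $[0,1]$ is *tame* (with constant $C$) if it is $C$-Lipschitz and, for every $\sigma\in(0,1]$, there is a partition of $[0,1]$ into at most $C\sigma^{-\gamma}$ intervals on each of which $\phi'$ is almost everywhere within $\sigma$ of a polynomial of degree at most $C$. A vector-valued function is tame if its components are.

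Linear combinations of boundedly many tame functions with bounded coefficients are tame. We need two further operations that preserve tameness. The *truncation of $\phi$ at level* $\rho>0$ is $\max\{-\rho,\min\{\phi,\rho\}\}$.

**Lemma 4.3** *Let $\zeta$ be the truncation of a tame function at level $\rho$. Then $\int|\zeta'|^{q_*}\le C\rho$. For each $\sigma\in(0,1]$ there is a partition into at most $C\sigma^{-\gamma}$ intervals $J$, each with a polynomial $Q$ of bounded degree and a number $a\ge0$, such that on $J$*

$$|\zeta'-Q|\le3\sigma,\qquad|Q|\le a,\qquad a|J|\le C\rho,\qquad a^{p-1}|J|^{p-2}\le C\sigma\rho^{p-2}.\tag{4.1}$$

*In particular, $\zeta$ is tame.*

*Proof* Take the partition and the polynomials $Q$ belonging to the tame function $\phi$, and cut at the isolated solutions of $|Q|=2\sigma$. Where $|Q|>2\sigma$, the function $\phi$ is strictly monotone, so two more cuts separate the part where $\zeta=\phi$ from those where $\zeta'=0$. Call the former parts *fast*. On all other intervals $|\zeta'|\le3\sigma$, and there we take $Q=0$ and $a=0$.

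On a fast interval, $|\zeta'|\ge|Q|/2>\sigma$ and $\int_J|\zeta'|\le2\rho$. Thus

$$\int_{\{|\zeta'|>3\sigma\}}|\zeta'|\le C\rho\sigma^{-\gamma}\qquad\text{for all }\sigma\in(0,1].$$

Put $s=1/(p-2)$, so that $s<\gamma<q_*-1$. Since $\zeta'$ is bounded, summation over dyadic levels gives

$$\int|\zeta'|^{q_*}\le C\rho,\qquad\int_{\{|\zeta'|>\sigma\}}|\zeta'|^{1+s}\le C\rho\sigma^{s-\gamma}.$$

After $C\sigma^{-\gamma}$ further cuts, every fast interval therefore satisfies $\int_J|\zeta'|^{1+s}\le\rho\sigma^s$. Let $a=\max_J|Q|$. The equivalence of norms on polynomials yields $a|J|\le C\rho$ and $a^{1+s}|J|\le C\rho\sigma^s$. Raising the last inequality to the power $p-2$ completes (4.1). □

**Lemma 4.4** *Let $\ell=(\ell_1,\dots,\ell_D)$ consist of $L^p$ functions, and let $\rho_1,\dots,\rho_D>0$. Suppose that $R=\sum_i\rho_i|\ell_i|$ and $b\in L^p$ satisfy*

$$\int R^{p-2}|\ell|^2\,dy\le C,\qquad|b|\le CR.\tag{4.2}$$

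*If each $\zeta_i$ is the truncation of a tame function at a level at most $\rho_i$, then $x\mapsto\int\psi(b+\ell\cdot\zeta(x))\,\ell\,dy$ is tame.*

*Proof* The derivative is $\int\Theta\,\ell\,dy$ with $\Theta=\psi'(b+\ell\cdot\zeta)\,\ell\cdot\zeta'$, and it is bounded by (4.2). Given $\sigma$, let $J$ belong to the common refinement of the partitions that Lemma 4.3 provides for the $\zeta_i$. Denote the associated data by $Q=(Q_i)$ and $a_i$. With $S=\sum_ia_i|\ell_i|$, (4.1) gives

$$|\ell\cdot(\zeta'-Q)|\le C\sigma|\ell|,\quad|\ell\cdot Q|\le S,\quad S|J|\le CR,\quad S^{p-1}|J|^{p-2}\le C\sigma R^{p-2}|\ell|.\tag{4.3}$$

By (4.2) it suffices to approximate $\Theta$ on $J$, for each $y$ and measurably in $y$, by a polynomial of bounded degree with error $C\sigma R^{p-2}|\ell|$. If $S\le\sigma|\ell|$, the zero polynomial does this.

Otherwise fix $x_0\in J$ and put

$$t_0=b+\ell\cdot\zeta(x_0),\qquad s=\ell\cdot(\zeta(x)-\zeta(x_0)),\qquad\tilde s=\int_{x_0}^x\ell\cdot Q.$$

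Then $|s|,|\tilde s|\le CS|J|\le CR$ and $|s-\tilde s|\le C\sigma|\ell||J|$. Let $T$ be the Taylor polynomial of $\psi'(t_0+\cdot)$ of degree $\lceil p-2\rceil-1$, so that $|\psi'(t_0+s)-T(s)|\le C|s|^{p-2}$. We choose the polynomial $T(\tilde s)\,\ell\cdot Q$. The error equals

$$\psi'(t_0+s)\,\ell\cdot(\zeta'-Q)+\big(\psi'(t_0+s)-T(s)\big)\,\ell\cdot Q+\big(T(s)-T(\tilde s)\big)\,\ell\cdot Q.$$

The first two terms are bounded by $CR^{p-2}\sigma|\ell|$ and $C(S|J|)^{p-2}S$. The third vanishes if $p\le3$ and is bounded by $CR^{p-3}\sigma|\ell||J|S$ if $p>3$. By (4.3), all three have the required size. □

### 4.2 Counting Hessians

Let $W\subset L^p$ have dimension $D$. By John's theorem it carries a Euclidean norm $|\cdot|_W\approx\|\cdot\|$. For $0<\delta\le1$ consider the following functional on $W$ and its Hessian:

$$\Psi(z)=\frac1p\|z\|^p+\frac\delta2|z|_W^2,\qquad H_z(v)=\int\psi'(z)v^2+\delta|v|_W^2.$$

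These forms can have condition number of order $1/\delta$. Nevertheless, only few of them are essentially different.

**Lemma 4.5** *For every $\eta>0$, a ball $\{z\in W:\|z\|\le C\}$ can be divided into at most $C\delta^{-\eta}$ classes such that $H_z\le2H_{\tilde z}$ whenever $z,\tilde z$ belong to the same class.*

*Proof* Identify $W$ with $\mathbb R^D$ through an orthonormal basis $\ell$. Let $\nu$ be the image of $(p-1)|\ell|^pdy$ under $\ell/|\ell|$. This is a measure of bounded mass on the sphere, and

$$H_z(v)=\int|e\cdot z|^{p-2}(e\cdot v)^2\,d\nu(e)+\delta|v|^2.$$

Choose integers $a,b\ge2$ such that $s=2a/b=(1+\alpha)(p-2)$ with $0\le\alpha<\eta/(2D^2)$. Define $\tilde H_z$ by replacing $p-2$ with $s$ in the last display. Since $t^{p-2}\le\delta+\delta^{-\alpha}t^s$ for $t\ge0$,

$$c\tilde H_z\le H_z\le C\delta^{-\alpha}\tilde H_z.\tag{4.4}$$

The integrand of $\tilde H_z$ is $|g(e)|^{2/b}$ for the polynomial $g(e)=(e\cdot z)^a(e\cdot v)^b$.

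We now discretize $\nu$ by a standard net argument (compare [3]). On the polynomials of degree at most $a+b$, restricted to $\operatorname{supp}\nu$, the expression $\int|g-\tilde g|^{2/b}d\nu$ is a metric. By comparison of volumes, its unit sphere has a $\frac14$-net of bounded cardinality. Carathéodory's theorem gives a nonnegative measure $\nu'=\sum_i\omega_i\delta_{e_i}$ on $\operatorname{supp}\nu$, with boundedly many atoms, such that $\int|g|^{2/b}d\nu'=1$ for all $g$ in the net. The maximum $M$ of this integral on the unit sphere satisfies $M\le1+M/4$, and the minimum is at least $1-M/4\ge2/3$. So the integrals with respect to $\nu$ and $\nu'$ are comparable for all $g$, including $g=1$. Therefore

$$\tilde H_z(v)\approx\sum_i\omega_i\big(|e_i\cdot z|^s+\delta\big)(e_i\cdot v)^2+\delta|v|^2.$$

Sort the points $z$ according to the dyadic sizes of the numbers $|e_i\cdot z|^s+\delta\in[\delta,C]$. This gives at most $C(1+|\log\delta|)^C$ groups. By (4.4), the forms $H_z$ of one group have eigenvalues in $[1/K,K]$ relative to any one of them, where $K=C\delta^{-\alpha}$. Sorting their matrix entries into intervals of length $1/(DK)$ divides the group into at most $(CK^2)^{D^2}$ classes of the required kind. □

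### 4.3 Model Functions

A *model function* is a function on $[0,1]$ of the form

$$m=c_0+\sum_{i=1}^Dc_i\zeta_i,\qquad|c_i|\le\rho_i^{-1/q_*},$$

where $D\le C$ and $\zeta_i$ is the truncation of a tame function at level $\rho_i$.

**Lemma 4.6** *For $\eta>0$ and $0<\varepsilon\le1$ there are $M\le C\varepsilon^{-\eta}$ model functions $m_j$ such that $\min_j|w(x)-m_j(x)|\le C\varepsilon$ for all $x\in[0,1]$.*

The proof begins with local Taylor approximation, as in Yomdin's method [16]. It then runs a simplified Newton iteration on boxes where the Hessian is nearly constant. These play the role of the Dikin ellipsoids in [12].

*Proof* *Step 1: Reduction to polynomial curves.* Divide $[0,1]$ into $\lceil\varepsilon^{-\eta}\rceil$ equal intervals. On each of them $f$ is within $C\varepsilon^{p/2}$ of a Taylor polynomial $F$ of degree $\lceil p/(2\eta)\rceil$. By Lemma 2.1, $f-Pf$ is there within $C\varepsilon$ of $F-PF$. Fix one such $F$ and regard it on all of $[0,1]$, where $F$ and $F'$ are bounded.

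Let $W$ be spanned by $V$ and the coefficients of $F$. Put $\delta=\varepsilon^p$, and let $z(x)$ minimize $\Psi$ on $F(x)+V$. Then $\|z\|^p\le\|F-PF\|^p+C\delta$. So $z$ is bounded, and (2.2) gives $\|z-(F-PF)\|\le C\varepsilon$. It remains to approximate $\langle\xi,z(x)\rangle$.

*Step 2: Cells.* Fix a class from Lemma 4.5 and one of its forms $H$. For an $H$-orthonormal basis $\ell=(\ell_i)$ of $W$, the function $|\ell|$ does not depend on the choice of the basis. Put

$$[v]=\Big(\int|v|^{p-2}|\ell|^2\Big)^{1/(p-2)}.$$

This is a quasi-norm on $W$. By the theorems of Carathéodory and John it is equivalent to a Euclidean norm, with constants depending only on $p$ and $D$. Choose $\ell$ orthogonal for that norm as well, and let $\rho_i=1/[\ell_i]$.

Every $b$ in the class satisfies $[b]^{p-2}\le\sum_iH_b(\ell_i)\le2D$, so its $i$th coordinate is at most $C\rho_i$ in modulus. It follows that (4.2) holds. Moreover $\|\ell_i\|^p\le[\ell_i]^{p-2}$, that is,

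$$\|\ell_i\|\le\rho_i^{-1/q_*}.\tag{4.5}$$

With $\lambda=\delta^{\eta/D}$, intersect the class with a grid of boxes of side lengths $\lambda\rho_i$. This divides it into at most $C\delta^{-\eta}$ *cells*.

*Step 3: Iteration.* Fix a cell and a point $b$ in it. The points of the cell have the form $b+\ell\cdot t$ with $t\in\mathcal B=\prod_i[-\lambda\rho_i,\lambda\rho_i]$. The gradient of $t\mapsto\Psi(b+\ell\cdot t)$ is $g_0+Gt+\mathcal N(t)$. Here $g_0$ is constant, the matrix $G$ of $H_b$ has eigenvalues in $[\frac12,2]$, and

$$\mathcal N(t)=\int\big(\psi(b+\ell\cdot t)-\psi(b)-\psi'(b)\,\ell\cdot t\big)\,\ell\,dy.$$

On $\mathcal B$ we have $|\ell\cdot t|\le\lambda R$. By (4.2), $\mathcal N$ therefore has Lipschitz constant at most $C\lambda^{\min\{1,p-2\}}$ there.

Let $\pi(x)$ be the coordinate vector of $F(x)-b$. It is a polynomial with $|\pi'|^2=H(F')\le C$. View $V$ as a subspace of $\mathbb R^D$, with orthogonal projector $O$, and put $\Lambda=(OG|_V)^{-1}O$, which has norm at most 2. The first-order condition for $z(x)=b+\ell\cdot t(x)$ becomes

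$$t(x)=\phi(x)-\Lambda\mathcal N(t(x)),\qquad\phi=\pi-\Lambda(g_0+G\pi).$$

The function $\phi$ is tame. Let $\Pi$ be the coordinatewise truncation onto $\mathcal B$, and define on all of $[0,1]$

$$\zeta^0=0,\qquad\zeta^{j+1}=\Pi\big(\phi-\Lambda\mathcal N(\zeta^j)\big).$$

By Lemmas 4.3 and 4.4 and induction, each $\zeta^j$ is the truncation of a tame function, with a constant depending on $j$.

If $z(x)$ lies in the cell, then $t(x)$ is a fixed point of this iteration, and $|t(x)|^2=H(z(x)-b)\le C$. Hence

$$|t(x)-\zeta^j(x)|\le C\big(C\lambda^{\min\{1,p-2\}}\big)^j\le C\delta$$

for some $j$ depending only on $p,\eta,D$. Since $H\ge\delta|\cdot|_W^2$, we obtain $\|z(x)-b-\ell\cdot\zeta^j(x)\|\le C\delta^{1/2}\le C\varepsilon$. By (4.5), $\langle\xi,b+\ell\cdot\zeta^j\rangle$ is a model function.

Altogether we have used $C\varepsilon^{-\eta}\delta^{-2\eta}$ model functions. As $\eta$ was arbitrary, the lemma follows. □

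### 4.4 Proof of Proposition 4.1

Lemma 4.6 does not say how often $w$ passes from one model function to another. The continuity of $w$ makes up for this. We write $\Delta_hw=w(\cdot+h)-w$ with $0<h\le1$.

*Step 1: First differences.* By Lemma 4.3, model functions satisfy $\|m'\|_{L^{q_*}}\le C$. For an interval $J\subset[0,1]$, the set $w(J)$ is an interval covered by the $C\varepsilon$-neighborhoods of the sets $m_j(J)$. Its length is thus at most $\sum_j(\int_J|m_j'|+C\varepsilon)$. Taking $\varepsilon=h$, we get for every $\eta>0$

$$\|\Delta_hw\|_{L^{q_*}}\le Ch^{1-\eta}.\tag{4.6}$$

*Step 2: Piecewise polynomials.* Put $\kappa=\frac p2\cdot\frac\gamma{1+\gamma}$. Then $\kappa<1$, because $\gamma<2/(p-2)$. We claim that each model function is within $C\varepsilon$ of a piecewise polynomial of bounded degree with $C\varepsilon^{-\kappa}$ pieces.

A term with $\rho_i\le\varepsilon^{p/2}$ satisfies $|c_i\zeta_i|\le\rho_i^{2/p}\le\varepsilon$ and can be dropped. For the other terms $|c_i|\le\varepsilon^{1-p/2}$. Apply Lemma 4.3 with $\sigma^{1+\gamma}=\varepsilon^{p/2}$, and refine the partition to lengths at most $\sigma^\gamma$. There are $C\sigma^{-\gamma}=C\varepsilon^{-\kappa}$ pieces, and on each a primitive of $Q$ approximates $\zeta_i$ within $3\varepsilon^{p/2}$. This proves the claim.

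On each interval of the common refinement for $m_1,\dots,m_M$, we now have polynomials $S_j$ with $\min_j|w-S_j|\le C_1\varepsilon$. Cut also at the isolated solutions of $|S_i-S_j|=2C_1\varepsilon$. This leaves at most $CM^3\varepsilon^{-\kappa}$ open intervals $J$, and on each of them the graph with edges $\{(i,j):|S_i-S_j|\le2C_1\varepsilon\}$ is constant.

For each component of this graph, consider the points of $J$ at which $|w-S_j|\le C_1\varepsilon$ for some $j$ in the component. These sets are relatively closed and disjoint, and they cover $J$. So one of them equals $J$, and $|w-S_j|\le CM\varepsilon$ on $J$ for a single $j$.

Thus $w$ is approximated within $C\varepsilon^{1-\eta}$ using $C\varepsilon^{-\kappa-3\eta}$ pieces. Since $\kappa<1$ and $\eta$ is arbitrary, there is $\beta\in(0,\frac12)$ with the following property. For each $h$ there is a piecewise polynomial $S$ of bounded degree, zero outside $[0,1]$, with

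$$|w-S|\le Ch^{1+\beta}\quad\text{and at most }Ch^{2\beta-1}\text{ knots.}\tag{4.7}$$

*Step 3: Second differences.* Let $E$ be the set of points within $2h^{1-\beta}$ of a knot, so that $|E|\le Ch^\beta$. By Hölder's inequality and (4.6),

$$\|\Delta_h^2w\|_{L^q(E)}\le Ch^{\beta(1/q-1/q_*)}h^{1-\eta}.$$

If $x\notin E$ lies in a piece $(a,b)$ of $S$, then so does $x+2h$. On $(a,b-h)$, which has length at least $h^{1-\beta}$, the function $\Delta_hS$ is a polynomial. Markov's inequality on these intervals gives $\|\Delta_h^2S\|_{L^q(\mathbb R\setminus E)}\le Ch^\beta\|\Delta_hS\|_{L^q}$. With (4.6) and (4.7) we obtain

$$\|\Delta_h^2w\|_{L^q(\mathbb R\setminus E)}\le Ch^{1+\beta-\eta}.$$

Choose $\eta<\beta(1/q-1/q_*)$ in (4.6). Then $\|\Delta_h^2w\|_{L^q}\le Ch^{s}$ for some $s>1$. So $w$ is bounded in the Besov space $B^s_{q,\infty}$, which embeds into $W^{1,q}$ [4]. □

## 5 Regularity of Canonical and Optimal Subspace Approximations

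**Theorem 5.1** *Let $1<p<\infty$, $p\ne2$, and $f\in C_0^\infty(\mathbb R^{\mathbf d})$. Let $u$ be either*

1. *a factor in a representation (1.1), with $\operatorname{rank}g$ terms, of a local minimum $g$ of (1.2), or*
2. *an element of a minimal supporting subspace of a local minimum $g$ of (1.3).*

*Then $u$ has compact support, belongs to $C^{0,\theta}$, and belongs to $W^{1,q}$ for $1\le q<q_*$.*

*Proof* We may assume that $f$ is supported in the unit cube, and it suffices to treat the first variable. Write $g=\sum_ku_k\otimes v_k$, where the $u_k$ are the factors $u_k^1$ in case 1 and a basis of $U_1$ in case 2. As in [15], the $v_k$ are linearly independent, since otherwise one term could be eliminated.

Changing the $u_k$ preserves the rank constraints, so Lemma 2.2 applies. This proves the first two assertions, for every variable. In particular the $v_k$ are bounded and supported in a unit cube.

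Now restrict (2.3) to lines in $\mathbb R^{d_1}$ parallel to a coordinate axis. If $p<2$, apply Proposition 3.1. If $p>2$, apply Proposition 4.1 to multiples of functionals biorthogonal to the $v_k$. In both cases the restrictions of $u_k$ are bounded in $W^{1,q}(\mathbb R)$, uniformly over the lines. Since $u_k$ has compact support, Fubini's theorem gives $u_k\in W^{1,q}(\mathbb R^{d_1})$. □

We have $q_*>2$ exactly when $p<4$. Together with [15] for $p=2$, this answers the question about $H^1$ in that range.

**Corollary 5.2** *Let $1<p<4$ and $f\in C_0^\infty(\mathbb R^{\mathbf d})$. Then the functions $u$ in Theorem 5.1 lie in $H^1$. Consequently, all mixed derivatives of $g$ of order at most one in each $x_n$ are square integrable.*

*Remark 5.3* The proofs use only finitely many derivatives of $f$. One suffices for the Hölder estimate. For the Sobolev estimate, the bounds involve three derivatives if $p<2$, and a number depending on $p$ and $q$ if $p>2$.

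## 6 Sharpness of the Exponents

To prove sharpness it is not enough to find a subspace $V$ with an irregular metric projection. The subspace has to be the one selected by the approximation problem.

**Theorem 6.1** *Let $1<p<2$ and $N\ge2$, or let $2<p<\infty$ and $N\ge3$. Take $d_1=\dots=d_N=1$. There is $f\in C_0^\infty(\mathbb R^N)$ such that the first factor of every best rank-one approximation of $f$ in $L^p$ belongs to no $C^{0,\tau}$ with $\tau>\theta$, and to no $W^{1,q}$ with $q>q_*$. In particular, it is not in $H^1$ if $p>4$.*

### 6.1 Notation

Choose $\chi_1,\chi_2,\ldots\in C_0^\infty(0,1)$ with disjoint supports and $\|\chi_i\|=1$. Let $X_m$ be spanned by the products $\chi_{i_2}\otimes\dots\otimes\chi_{i_N}$ with indices at most $m$. We identify its elements with their arrays of coefficients, so that $X_m$ is an $\ell^p$ space. Let $\mathcal F_0=\bigcup_mC_0^\infty(0,1)\otimes X_m$. Let $\mathcal F$ be its closure in the Fréchet space of smooth functions supported in $[0,1]^N$.

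A span of finitely many disjointly supported functions is the range of a contractive projection in $L^p$. Tensor products of such projections are contractive and do not increase the rank. By strict convexity, they strictly decrease the norm of every function outside their range. Therefore:

(∗) *If $f$ lies in such a span with respect to each of $x_2,\dots,x_N$, then so does every best rank-one approximation of $f$.*

For $f\in C_0^\infty(0,1)\otimes X_m$, the best rank-one approximations thus have the form $u\otimes\omega$. Here $\omega\in X_m$ minimizes

$$\mathcal E_f(\omega)=\int\operatorname{dist}(f(x,\cdot),\mathbb R\omega)^p\,dx$$

among rank-one tensors of norm one, and $u$ is given by (2.3). We denote the Hölder seminorm of order $\tau$ by $|u|_\tau$.

### 6.2 A Perturbation Lemma

**Lemma 6.2** *Let $p,N$ be as in Theorem 6.1, and let $\tau>\theta$ and $k>0$. Every neighborhood of any $f\in\mathcal F_0$ contains a function $\tilde f\in\mathcal F_0$ all of whose best rank-one approximations $u\otimes\omega$, $\|\omega\|=1$, satisfy $|u|_\tau>k$.*

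*Proof* We first give $\omega$ very small entries. We then add one term that holds $\omega$ in place and another that forces $u$ to vary quickly. Constants are independent of the small parameter $e>0$.

*Step 1: Small entries.* Let $f\in C_0^\infty(0,1)\otimes X_m$, and let $\omega_0=v^2\otimes\dots\otimes v^N$, with unit factors, minimize $\mathcal E_f$. In each variable $n\ge2$ choose $i$ with $v_i^n\ne0$, and replace $\chi_i$ by

$$\big(1-2|e/v_i^n|^p\big)^{1/p}\chi_i+(e/v_i^n)(\chi_{m+1}+\chi_{m+2}).$$

This isometric substitution turns $f$ and $\omega_0$ into $f_e$ and $\omega_e$. We have $f_e\to f$ in $\mathcal F$ and $\omega_e=\omega_0+O(e)$. By (∗), $\omega_e$ minimizes $\mathcal E_{f_e}$. Each of its factors has the entry $e$ at the positions $m+1$ and $m+2$.

After one preliminary substitution of this kind, we may assume that $\omega_0$ has at least two nonzero entries. Then its annihilator in $X_{m+2}$ is not a coordinate hyperplane. So there are arrays $B_e\in X_{m+2}$ without zero entries, continuous in small $e\ge0$, such that $\langle\psi(B_e),\omega_e\rangle=0$.

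Below, $\omega\in X_{m+2}$ is a unit rank-one tensor and $d=\min_\pm\|\omega\pm\omega_e\|$. Up to signs, the unit factors of $\omega$ are within $Cd$ of those of $\omega_e$. To see this, contract with the norming functionals of all factors of $\omega_e$ but one.

*Step 2: Holding $\omega$ in place.* Choose three disjoint intervals in $(0,1)$ on which $f(x,\cdot)=0$. Let $\alpha_+,\alpha_-$ be smooth functions of norm one supported in the first and second interval, respectively. Put $B=sB_e$ and

$$A_e=\alpha_+\otimes(\omega_e+B)+\alpha_-\otimes(\omega_e-B).$$

We claim that, for a suitable fixed $s\ge0$,

$$\mathcal E_{A_e}(\omega)-\mathcal E_{A_e}(\omega_e)\ge cd^\mu,\qquad\mu=\min\{p,2\}.\tag{6.1}$$

If $p<2$, take $s=0$ and use $\operatorname{dist}(\omega_e,\mathbb R\omega)\ge d/2$.

If $p>2$, let $s>0$ and introduce the inner product $(a,b)_B=\sum_i|B_i|^{p-2}a_ib_i$. In it $B$ is orthogonal to $\omega_e$. Let $\vartheta$ be the angle between $\omega$ and $\omega_e$. The scalar inequality $|1+t|^p\ge1+pt+ct^2$ gives, for all $t,t'\in\mathbb R$,

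$$\begin{aligned}\sum_\pm\|\omega_e\pm B-(t\pm t')\omega\|^p-2\|B\|^p&\ge2c|\omega_e-t\omega|_B^2+2ct'^2|\omega|_B^2-2pt'(B,\omega)_B\\&\ge\big(2c|\omega_e|_B^2-C|B|_B^2\big)\sin^2\vartheta.\end{aligned}$$

Here we used $|(B,\omega)_B|\le|B|_B|\omega|_B\sin\vartheta$, and $c,C$ depend only on $p$. Now $|B|_B/|\omega_e|_B=O(s)$, $\sin\vartheta\ge cd$ and $\mathcal E_{A_e}(\omega_e)\le2\|B\|^p$. So (6.1) holds for small $s$.

*Step 3: The perturbed target.* Let $E_1,E_2$ be the $(N-1)$-fold tensor powers of $\chi_{m+1},\chi_{m+2}$. A superscript $\circ$ means that the $E_1$ entry of an array is set to zero. Put

$$G(t)=\begin{cases}B_0^\circ+tE_1,&p<2,\\(1+t)E_1-(1-t)E_2,&p>2.\end{cases}$$

Let $\Gamma(x)=\alpha(x)G(x-x_0)$, where $\alpha$ is a smooth cutoff in the third interval that equals one near $x_0$. By (2.2), for $|t|\le1$,

$$0\le\|G(t)\|^p-\operatorname{dist}(G(t),\mathbb R\omega)^p\le C|\langle\psi(G(t)),\omega\rangle|^{\min\{2,p'\}}.$$

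If $p<2$, the pairing vanishes at $\omega_0$ and is therefore $O(e+d)$. If $p>2$, it is $O((e+d)^{N-1})$ by Step 1, and $N-1\ge2$. Hence

$$\mathcal E_\Gamma(\omega_e)-\mathcal E_\Gamma(\omega)\le C(e+d)^\nu,\tag{6.2}$$

with $\nu=2$ for $p<2$ and $\nu=2p'$ for $p>2$. In both cases $\nu>\mu$.

Set $\tilde f=f_e+\kappa(A_e+\kappa'\Gamma)$ with $\kappa,\kappa'>0$. The three terms have disjoint supports in $x$, so their functionals $\mathcal E$ add up. Let $u\otimes\omega$ be any best rank-one approximation of $\tilde f$. Comparing $\omega$ with $\omega_e$ and using (6.1) and (6.2), we find $cd^\mu\le C\kappa'^p(e+d)^\nu$.

Since $d\le2$, a small fixed $\kappa'$ gives $d^\mu\le Ce^\nu$, and so $d=o(e)$. Next fix $\kappa$ so small that $\tilde f$ lies in the given neighborhood for all small $e$. After a change of sign, the $E_1$ and $E_2$ entries of $\omega$ are

$$\varepsilon_1,\varepsilon_2=(1+o(1))\,\varepsilon,\qquad\varepsilon=e^{N-1},$$

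uniformly over all minimizers.

*Step 4: The factor $u$.* Put $U(t)=u(x_0+t)$ and $h=\varepsilon^{q_*}$, so that $h/\varepsilon=h^\theta$. We show that, for some $t_0=o(1)$ and a fixed $c_0\in(0,\frac14]$,

$$|U(t_0+h)-U(t_0)|\ge c_0h/\varepsilon.\tag{6.3}$$

This gives $|u|_\tau\ge c_0h^{\theta-\tau}>k$ for small $e$.

If $p>2$, the first-order condition for small $t$ is

$$(1-\varepsilon_1^p-\varepsilon_2^p)\,\psi(U)=\varepsilon_1\psi(1+t-\varepsilon_1U)-\varepsilon_2\psi(1-t+\varepsilon_2U).$$

It has the solution $U=0$ at some $t_0=o(1)$. Suppose (6.3) fails. Then at $t_0+h$ the right side is at least $c\varepsilon h$, with $c$ independent of $c_0$. The left side is at most $(c_0h/\varepsilon)^{p-1}=c_0^{p-1}\varepsilon h$. This is impossible for small $c_0$.

If $p<2$, the first-order condition is

$$K'(U)=\varepsilon_1\psi(t-\varepsilon_1U),\qquad K(U)=\tfrac1p\|B_0^\circ-U\omega^\circ\|^p.$$

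As $\omega^\circ\to\pm\omega_0$, the minimizer $U_0$ of $K$ tends to zero. All entries of $B_0^\circ$ other than the $E_1$ entry are nonzero, so $K''\le C$ on a fixed neighborhood of zero. At $t_0=\varepsilon_1U_0$ we have $U(t_0)=U_0$. Suppose (6.3) fails. Then at $t_0+h$ the left side is at most $Cc_0h/\varepsilon$, and the right side is at least $c\varepsilon h^{p-1}=ch/\varepsilon$. Again this is impossible for small $c_0$. □

### 6.3 Proof of Theorem 6.1

For $k\in\mathbb N$, let $\mathcal A_k$ consist of those $f\in\mathcal F$ that have a best rank-one approximation $u\otimes\omega$ with $\|\omega\|=1$ and $|u|_{\theta+1/k}\le k$.

This set is closed. Indeed, let $f_j\to f$ with $f_j\in\mathcal A_k$. Along a subsequence, the $u_j$ and the unit factors of the $\omega_j$ converge weakly in $L^p$. Testing with product functions shows that $u_j\otimes\omega_j$ converges weakly to the product $u\otimes\omega$ of the limits. By lower semicontinuity of the norm, this is a best approximation of $f$. The Hölder bound passes to $u$, because it defines a closed convex set. Since $\|\omega\|\le1$, the bound survives the normalization of $\omega$; if $\omega=0$, take $u=0$.

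By Lemma 6.2, each $\mathcal A_k$ has empty interior. Baire's theorem provides $f\in\mathcal F$ outside all of them. The first factors of its best rank-one approximations are bounded, so they lie in no $C^{0,\tau}$ with $\tau>\theta$. Finally, $W^{1,q}(\mathbb R)\subset C^{0,1-1/q}$, and $1-1/q>\theta$ for $q>q_*$. □

## 7 Conclusion

In $L^p$, the integral formula for the factors of a best approximation is replaced by the nonlinear formula (2.3). For $p\ne2$ and smooth compactly supported targets, the factors still have one weak derivative, integrable to every power below $q_*$. The guaranteed regularity does not deteriorate with the rank or the dimension. On the other hand, an arbitrarily small change of the exponent $p=2$ can destroy even Lipschitz continuity.

Two cases remain open. The first is the endpoint $q=q_*$, which includes the question of $H^1$ regularity for $p=4$. The second is the sharpness for $N=2$ and $p>2$. Our construction needs a product of two small factors in (6.2), and optimality with respect to the second variable may force additional regularity when there is only one.
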